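# A Short Proof of the Regret Bound for Volatile Contextual Gaussian Process Bandits via Subadditivity of the UCB Index

Claude

*Autonomous unpublished manuscript*

## Abstract

Celik & Tekin (2021) bound the regret of VCGP-UCB, a contextual Gaussian process bandit algorithm with changing sets of admissible treatments, in terms of a volatility-adapted information gain. We give a simpler proof of their theorem, with the same assumptions, constants and uniformity over the horizon. The proof constructs no confidence intervals for the reward function. It rests on the observation that the UCB index is a subadditive function of random variables, so the index of any reward gap is at most twice the exploration bonus of the selected treatment. A one-sided Chernoff bound and a classical determinant identity then give the theorem.

## 1. Introduction

When a treatment is chosen repeatedly for the same patient, both the patient's condition and the list of acceptable treatments change between decisions. Celik & Tekin (2021) model this as a contextual Gaussian process (GP) bandit with volatile arms and apply the model to insulin dosing. Their main theorem states that, with high probability, the regret of their upper confidence bound (UCB) algorithm is at most $\sqrt{C_1T\beta_T\gamma_T^{vol}}$ at every horizon $T$.

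**The confidence interval argument.** Their proof follows Srinivas et al. (2012) and Krause & Ong (2011), and has four stages.

1. Enclose every value of the reward function in a two-sided confidence interval.
2. Bound the instantaneous regret by comparing the intervals of the optimal and selected arms.
3. Expand the information gain by the entropy chain rule.
4. Compare the squared regrets with the terms of this expansion, and sum.

This is the simplest earlier proof that we know. The introductory treatment of Kristiadi (2025) also proceeds through confidence intervals. The argument of Russo & Van Roy (2014) controls expected regret and does not yield this high-probability statement.

**Our contribution and comparison with related works.** Regret is a maximum of reward gaps, so we apply the UCB index to the gaps themselves. By subadditivity, the selection rule bounds their indices in one line, before any probability is estimated. This replaces the first two stages. The confidence event and the reasoning about the random optimal arm disappear. So does the sharpened Gaussian tail estimate that two-sided intervals require at the prescribed $\beta_t$. The last two stages are carried out in one display about a determinant. Table 1 summarizes the differences.

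*Table 1. Comparison with the earlier proof. Here $N$ is standard normal.*

| Ingredient | This work | Srinivas et al. (2012); Celik & Tekin (2021) |
|---|---|---|
| Confidence intervals for $f$ | None | All arms and rounds |
| Optimism at the optimal arm | Not used | Used |
| Tail estimate | Chernoff: $\Pr\{N>b\}\le e^{-b^2/2}$ | Sharpened: $\Pr\{N>b\}\le \frac12e^{-b^2/2}$ |
| Link to the information gain | Schur complement | Entropy chain rule |

The individual tools are known. Subadditivity of Gaussian quantiles is familiar from the theory of risk measures (Artzner et al., 1999). The closest work is that of Petrik et al. (2023), who bound posterior regret in offline bandits by a union bound over Gaussian reward gaps and then optimize that bound over policies. Our step is to combine this view with subadditivity and the UCB selection rule. We have not seen the theorem proved this way.

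We claim no novelty for Lemma 2. It is the determinant argument of linear bandits (Dani et al., 2008; Abbasi-Yadkori et al., 2011), and its use of Bernoulli's inequality is the multiplicative form of the scalar estimate in Srinivas et al. (2012).

## 2. Problem Formulation

We work in the setting of Celik & Tekin (2021). There is a finite treatment set $S$ and an arbitrary context set $Z$. The reward function $f$ on $X=S\times Z$ is drawn from $GP(0,k)$, where $k(x,x)\le1$. Fix any contexts $z_1,z_2,\ldots$ and nonempty admissible sets $S_t\subseteq S$, which may depend on the contexts. Write $X_t=S_t\times\{z_t\}$.

In round $t$ the learner picks $x_t\in X_t$ and sees $y_t=f(x_t)+\epsilon_t$. The noise variables are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and are independent of $f$. The instantaneous and cumulative regrets are

$$r_t=\max_{x\in X_t}\big(f(x)-f(x_t)\big),\qquad R_T=\sum_{t=1}^Tr_t .$$

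Let $\boldsymbol K_t=[k(x_i,x_j)]_{i,j\le t}$, $\boldsymbol k_t(x)=[k(x_i,x)]_{i\le t}$ and $\boldsymbol y_t=[y_i]_{i\le t}$. Given the first $t$ rounds, $f$ is a GP with mean and variance

$$
\begin{aligned}
\mu_t(x)&=\boldsymbol k_t(x)^\top(\boldsymbol K_t+\sigma^2\boldsymbol I)^{-1}\boldsymbol y_t,\\
\sigma_t^2(x)&=k(x,x)-\boldsymbol k_t(x)^\top(\boldsymbol K_t+\sigma^2\boldsymbol I)^{-1}\boldsymbol k_t(x),
\end{aligned}\tag{1}
$$

where $\mu_0=0$ and $\sigma_0^2(x)=k(x,x)$. These are the usual Gaussian conditioning formulas. They remain valid when each $x_i$ is a function of $y_1,\ldots,y_{i-1}$. Indeed, the likelihood is still proportional to $\prod_{i\le t}\exp(-(y_i-f(x_i))^2/2\sigma^2)$, so Bayes' rule gives the same posterior as for points fixed in advance.

## 3. Volatile CGP-UCB Algorithm

Given positive parameters $\beta_t$, the VCGP-UCB algorithm of Celik & Tekin (2021) plays

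$$x_t\in\operatorname*{argmax}_{x\in X_t}\ \mu_{t-1}(x)+\beta_t^{1/2}\sigma_{t-1}(x). \tag{2}$$

Ties are broken by any fixed rule, so the first $t-1$ rounds determine $x_t$. Independent random tie-breaking is covered by conditioning on its seed. We write

$$w_t=\sigma_{t-1}(x_t).$$

By (1) and the variance assumption, $0\le w_t\le1$.

## 4. Theoretical Analysis

### 4.1. Main Regret Bound

Let $\boldsymbol X_T=X_1\times\cdots\times X_T$. For a fixed sequence $A\in\boldsymbol X_T$, denote its kernel matrix by $\boldsymbol K_A$, its reward vector by $\boldsymbol f_A$ and its noisy observations by $\boldsymbol y_A$. The volatility-adapted maximum information gain is

$$\gamma_T^{vol}=\max_{A\in\boldsymbol X_T}I(\boldsymbol y_A;\boldsymbol f_A)=\max_{A\in\boldsymbol X_T}\tfrac12\log\det(\boldsymbol I+\sigma^{-2}\boldsymbol K_A). \tag{3}$$

The second form holds because the mutual information is the entropy of $\mathcal N(0,\boldsymbol K_A+\sigma^2\boldsymbol I)$ minus that of $\mathcal N(0,\sigma^2\boldsymbol I)$, and $\mathcal N(0,\Sigma)$ has entropy $\frac12\log\det(2\pi e\Sigma)$.

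**Theorem 1** (Celik & Tekin, 2021). *Let $\delta\in(0,1)$, $\beta_t=2\log\big(|S|t^2\pi^2/(6\delta)\big)$ and $C_1=8/\log(1+\sigma^{-2})$. For every fixed sequence of contexts and admissible sets, VCGP-UCB satisfies*

$$\Pr\Big\{R_T\le\sqrt{C_1T\beta_T\gamma_T^{vol}}\quad\forall T\ge1\Big\}\ge1-\delta .$$

### 4.2. Proof of Theorem 1

**Lemma 1.** *For every $t\ge1$, we have $\Pr\{r_t>2\beta_t^{1/2}w_t\}\le|S|e^{-\beta_t/2}$.*

*Proof.* Condition on the first $t-1$ rounds and put $b=\beta_t^{1/2}$. Define the index of a random variable $G$ through its conditional mean and standard deviation:

$$U(G)=\mathbb E[G]+b\operatorname{sd}(G).$$

The standard deviation obeys the triangle inequality, so $U$ is subadditive. Rule (2) maximizes $U(f(x))$ over $X_t$. Hence, for each $x\in X_t$,

$$U\big(f(x)-f(x_t)\big)\le U\big(f(x)\big)+U\big(-f(x_t)\big)\le U\big(f(x_t)\big)+U\big(-f(x_t)\big)=2bw_t . \tag{4}$$

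Thus $r_t>2bw_t$ only if one of at most $|S|$ Gaussian gaps exceeds its own index. A gap of zero variance almost surely does not. Any other gap does so with probability $\Pr\{N>b\}\le e^{-b^2}\mathbb E[e^{bN}]=e^{-b^2/2}$, where $N\sim\mathcal N(0,1)$. Add these probabilities and average over the past. □

**Lemma 2.** *On every trajectory and for every $T\ge1$, we have $\sum_{t=1}^Tw_t^2\le2\gamma_T^{vol}/\log(1+\sigma^{-2})$.*

*Proof.* By (1), the Schur complement of the leading block $\boldsymbol K_{t-1}+\sigma^2\boldsymbol I$ in $\boldsymbol K_t+\sigma^2\boldsymbol I$ is $\sigma^2+w_t^2$. So $\det(\boldsymbol I+\sigma^{-2}\boldsymbol K_t)$, which equals $1$ at $t=0$, is multiplied by $1+\sigma^{-2}w_t^2$ in round $t$. Bernoulli's inequality, $(1+a)^v\le1+av$ for $a\ge0$ and $v\in[0,1]$, now gives

$$(1+\sigma^{-2})^{\sum_{t=1}^Tw_t^2}\le\prod_{t=1}^T(1+\sigma^{-2}w_t^2)=\det(\boldsymbol I+\sigma^{-2}\boldsymbol K_T)\le e^{2\gamma_T^{vol}} .$$

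The last step is (3), since $(x_1,\ldots,x_T)\in\boldsymbol X_T$. Take logarithms. □

*Proof of Theorem 1.* The bounds in Lemma 1 equal $6\delta/(\pi^2t^2)$, which sum to $\delta$. So with probability at least $1-\delta$, we have $r_t\le2\beta_t^{1/2}w_t$ for all $t$. On this event, monotonicity of $\beta_t$, the Cauchy–Schwarz inequality and Lemma 2 give, for every $T\ge1$,

$$R_T\le2\beta_T^{1/2}\sum_{t=1}^Tw_t\le\Big(4T\beta_T\sum_{t=1}^Tw_t^2\Big)^{1/2}\le\sqrt{C_1T\beta_T\gamma_T^{vol}} .\qquad\square$$

The following remark is not needed for the theorem. It shows that working with gaps retains information about correlations that separate intervals discard.

**Remark 1.** *Let $d_t$ be the largest standard deviation of $f(x)-f(x_t)$ over $x\in X_t$, given the first $t-1$ rounds. With probability at least $1-\delta$,*

$$r_t\le2\beta_t^{1/2}\min\{w_t,d_t\}\quad\forall t\ge1 .$$

To see this, let $G=f(x)-f(x_t)$ in the proof of Lemma 1. Subadditivity and (2) give $U(-G)\ge U(f(x_t))-U(f(x))\ge0$. Therefore

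$$U(G)\le U(G)+U(-G)=2b\operatorname{sd}(G)\le2bd_t .$$

The union bound above shows that, with probability at least $1-\delta$, no gap exceeds its index in any round. Together with (4), this proves the claim.

The confidence intervals of a round do not imply this bound. In round 1, take two treatments with unit prior variance and correlation $\rho\in(1/2,1)$. The intervals allow a regret of $2\beta_1^{1/2}$, although $d_1=\sqrt{2(1-\rho)}<1$.

## 5. Conclusion

We proved the regret bound of Celik & Tekin (2021) at full strength without confidence intervals for the reward function. The maximization in the algorithm enters only through the subadditivity inequality (4). The rest is a Chernoff bound, a union bound and the classical summation of posterior variances. The same reasoning gives a sharper per-round bound when the admissible treatments are strongly correlated.
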